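\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hr}{\widehat{\mathbf{r}}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bet}{\boldsymbol{\eta}}
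\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bU}{\boldsymbol{\Upsilon}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{A short proof of the validity of the multiple kernel log-rank test in factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of Ditzhaus, Fern\'andez and Rivera: their multiple kernel log-rank test asymptotically controls the family-wise error rate and identifies the false hypotheses. The Laplace transform of the kernel statistics is an average of characteristic functions of ordinary weighted log-rank statistics. For those, one product identity deduces the null limit from the elementary Wild Bootstrap limit. A deterministic inequality then handles the data-dependent critical values. The proof needs no $V$-statistics, no spectral theory and no weak convergence in infinite dimensions. The original statement fails in two boundary situations. We characterise them exactly and prove the statement in every other case.
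\end{abstract}

\section{Introduction}

Survival studies with several factors raise two difficulties at once: the hazards need not be proportional, and several hypotheses have to be tested on the same data. Weighted rank methods address the first \citep{casanova}, and kernel methods remove the need to choose a weight \citep{FR21}. \citet{DFR}, henceforth DFR, address both. They attach a kernel log-rank statistic to each of several contrasts and calibrate these statistics jointly by a Wild Bootstrap. Their main result, Theorem 5, states that the procedure is asymptotically correct.

The original proof is long. It replaces an estimated projection by its limit, which requires a bound on double martingale integrals, and then applies the limit theory of degenerate $V$-statistics. The bootstrap is approximated by a different $V$-statistic and treated with a theorem of \citet{DM}. The two limits are matched by showing, through the advanced and backward operators, that two integral operators have the same eigenvalues. Four more lemmas deal with joint convergence and with the estimated local level.

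The closest simplification is the general framework of \citet{FR22}, which avoids $V$-statistics. It derives the limit of a kernel statistic from a scalar central limit theorem, a trace condition and a tightness condition, by means of the spectral theorem and weak convergence in a Hilbert space. For multiple testing, resampled local levels of the same kind are studied by \citet{Munko} and \citet{Sattler}. We know of no second complete proof of Theorem 5. The shortest route we see in this literature is to verify the three conditions for the statistics and for their bootstrap versions, match the covariances, and then prove that the estimated local level converges.

Our contribution is to replace that route by three observations. First, a kernel statistic is the \textbf{variance of a log-rank statistic with a Gaussian random weight}. The scalar limit theorem therefore gives the joint limit of the kernel statistics by dominated convergence, with no tightness condition to check and no operator to diagonalise. Second, the scalar \textbf{null limit follows from the bootstrap limit} with exponential multipliers. Thus there is only one variance to compute, and the estimated projection is replaced by its limit only inside a law of large numbers. Third, a \textbf{deterministic inequality} bounds the rejection event directly, so neither the local level nor the critical values have to be shown to converge.

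The tools behind these observations are not ours. The Gaussian identity is the classical Hubbard--Stratonovich transformation. Kernel statistics are written as Gaussian averages by \citet{SR} and \citet{Kanagawa}, and \citet{DGR} use the transformation to estimate Laplace transforms of quadratic forms in a feature space. The product is that of \citet{McLeish}, and it appears for censored data in \citet{RJ}. For martingale approaches to resampling see \citet{Pauly} and \citet{Dietrich}. Reducing a multiple test to its smallest $p$-value goes back to \citet{Beran} and \citet{WY}.

\subsection{Structure of the Paper}

Section~\ref{sec:frame} fixes the model. Section~\ref{sec:logrank} treats weighted log-rank statistics and their Wild Bootstrap, and Section~\ref{sec:kernel} passes to kernel statistics. Section~\ref{sec:multiple} states the main theorem and compares it with the original statement. The proofs are in Appendix~\ref{app}. They use no result of DFR.

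\section{Framework and Notation}\label{sec:frame}

The model is that of DFR. We observe independent copies $D_i=(T_i,\Delta_i,X_i)$, $i\in[n]=\{1,\dots,n\}$, of a triple $(T,\Delta,X)$, where $T=\min\{Z,C\}$ and $\Delta=1_{\{Z\le C\}}$. The group label $X$ takes each value in $[k]$ with positive probability. Given $X$, the survival time $Z\ge0$ and the censoring time $C\ge0$ are independent and have continuous distribution functions. Let $\Lambda_j$ be the cumulative hazard of $Z$ in group $j$, and put
\[
N_j(t)=\sum_{i=1}^n\Delta_i1_{\{T_i\le t,\,X_i=j\}},\qquad
Y_j(t)=\sum_{i=1}^n1_{\{T_i\ge t,\,X_i=j\}},\qquad
\eta_j(t)=\Prob(T\ge t,\,X=j).
\]
The corresponding vectors are $\bL,\bN,\bY,\bet$. We write $\mathbf e_1,\dots,\mathbf e_k$ for the standard basis of $\R^k$, $|\cdot|$ for the Euclidean norm, $\E_D$ for expectation given the data, and $\ii=\sqrt{-1}$.

A contrast is a matrix $\bC$ with $k$ columns and zero row sums. Let the columns of $\bV$ be a basis of $\ker\bC$. The null hypothesis is $H_0:\bC\bL=\bzero$, that is, $d\bL=\bV\,d\mathbf B$ for some $\mathbf B$. For $\mathbf y\in\R^k$ such that $\Diag(\mathbf y)\bV$ has full column rank, let $\bQ[\mathbf y]$ be the orthogonal projection whose kernel is the range of $\Diag(\mathbf y)\bV$. For other $\mathbf y$ let $\bQ[\mathbf y]=\bzero$. Set
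\[
\hQ(t)=\bQ[\bY(t)/n],\qquad \bQ(t)=\bQ[\bet(t)].
\]
The rank of $\Diag(\mathbf y)\bV$ depends only on the support of $\mathbf y$ and is non-decreasing in that support. Each $\eta_j$ is continuous and non-increasing, so $\Diag(\bet(t))\bV$ has full rank exactly on an interval $[0,\tau)$, with $0<\tau\le\infty$.

All statistics below are built from the residuals
\[
\hr_i=\Delta_i\hQ(T_i)\mathbf e_{X_i},\qquad \br_i=\Delta_i\bQ(T_i)\mathbf e_{X_i},
\]
which have norm at most one. The $\br_i$ are independent copies of $\br=\Delta\bQ(T)\mathbf e_X$. When there are several contrasts $\bC_a$, $a\in[b]$, we add the subscript $a$ to every object that depends on the contrast.

\subsection{Visible and Detectable Alternatives}

The \emph{drift} of a contrast is the finite $\R^k$-valued measure
\[
\bmu(dt)=\E(\br\,1_{\{T\in dt\}})=\bQ(t)\Diag(\bet(t))\,d\bL(t).
\]
We call the contrast \emph{detectable} if $\bmu\ne\bzero$, \emph{void} if $\br=\bzero$ almost surely, and \emph{centred} if $\bmu=\bzero$ and it is not void. Every contrast is of exactly one of these types. DFR call an alternative \emph{visible} if $\bC\bL(t)\ne\bzero$ for some $t<\tau$.

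\begin{proposition}\label{prop:types}\leavevmode
\begin{enumerate}
\item If $\bC\bL=\bzero$ on $[0,\tau)$, in particular under $H_0$, then $\bmu=\bzero$.
\item If $\bC\bL(t)\ne\bzero$ at some $t$ with $\min_j\eta_j(t)>0$, then the contrast is detectable.
\item If the contrast is void, then almost surely $\hr_i=\bzero$ for all $i$.
\end{enumerate}
\end{proposition}

So ``visible'' and ``detectable'' mean the same whenever the observed times have the same right endpoint, finite or infinite, in all groups. Section~\ref{sec:compare} discusses the general case.

\section{The Log-rank Test-statistic and its Wild Bootstrap}\label{sec:logrank}

A \emph{weight} is a Borel function $\omega:[0,\infty)\to\R^k$ with $\E|\omega(T)|^2<\infty$. Let $W_1,W_2,\dots$ be i.i.d.\ multipliers with mean $0$ and variance $1$, independent of the data. The log-rank statistic of DFR and its Wild Bootstrap version are
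\[
U_n(\omega)=\frac1{\sqrt n}\int\omega\tr\hQ\,d\bN=\frac1{\sqrt n}\sum_{i=1}^n\omega(T_i)\tr\hr_i,
\qquad
\widetilde U_n(\omega)=\frac1{\sqrt n}\sum_{i=1}^nW_i\,\omega(T_i)\tr\hr_i .
\]
The same multipliers are used for all contrasts.

\begin{proposition}\label{prop:scalar}
Let $A\subseteq[b]$ and let $\omega_a$, $a\in A$, be weights. Put
\[
S_n=\sum_{a\in A}U_{n,a}(\omega_a),\qquad
\widetilde S_n=\sum_{a\in A}\widetilde U_{n,a}(\omega_a),\qquad
\xi=\sum_{a\in A}\omega_a(T)\tr\br_a .
\]
Then, as $n\to\infty$:
\begin{enumerate}
\item $S_n/\sqrt n\to\E\xi$ almost surely;
\item $\E_D\,e^{\ii\widetilde S_n}\to e^{-\E(\xi^2)/2}$ almost surely;
\item if $\bmu_a=\bzero$ for all $a\in A$, then $\E\,e^{\ii S_n}\to e^{-\E(\xi^2)/2}$.
\end{enumerate}
\end{proposition}

The weights are allowed to be unbounded and discontinuous, because we shall take them to be paths of a Gaussian process.

\section{The Kernel Log-rank Test-statistic}\label{sec:kernel}

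Let $K$ be a positive definite kernel on $\mathcal X=[0,\infty)\times[k]$, with reproducing kernel Hilbert space $\mathcal H$. We make the same assumption as DFR.

\begin{condition}\label{cond}
$K$ is $c_0$-universal. That is, $\kappa=\sup_xK(x,x)<\infty$ and $\mathcal H$ is a dense subspace of $C_0(\mathcal X)$ in the uniform norm.
\end{condition}

We identify a function $f$ on $\mathcal X$ with $t\mapsto(f(t,j))_{j\in[k]}$, and write $\bK(t,s)$ for the matrix with entries $K((t,j),(s,j'))$. By the reproducing property, $U_n(f)$ is the inner product of $f\in\mathcal H$ with $n^{-1/2}\sum_{i,j}(\hr_i)_jK((T_i,j),\cdot)$. Hence the kernel log-rank statistic and its bootstrap version satisfy
\begin{equation}\label{eq:closed}
\begin{aligned}
\Upsilon_n&:=\sup_{\|f\|_{\mathcal H}\le1}U_n(f)^2=\frac1n\sum_{i,l=1}^n\hr_i\tr\bK(T_i,T_l)\hr_l,\\
\widetilde\Upsilon_n&:=\sup_{\|f\|_{\mathcal H}\le1}\widetilde U_n(f)^2=\frac1n\sum_{i,l=1}^nW_iW_l\,\hr_i\tr\bK(T_i,T_l)\hr_l .
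\end{aligned}
\end{equation}

\begin{theorem}\label{thm:limit}
Assume Condition~\ref{cond}.
\begin{enumerate}
\item Let $A\subseteq[b]$ be a non-empty set of centred contrasts. Then $\bU_n=(\Upsilon_{n,a})_{a\in A}$ converges in distribution to a vector $\bU=(\Upsilon_a)_{a\in A}$ whose coordinates have no atoms. For almost every data sequence, the conditional law of $(\widetilde\Upsilon_{n,a})_{a\in A}$ has the same limit.
\item For a detectable contrast there is a constant $c>0$ such that $\liminf_n\Upsilon_n/n>c$ almost surely.
\end{enumerate}
\end{theorem}

The idea can be read off \eqref{eq:closed}. If $\gamma$ is a mean-zero Gaussian process with covariance $K$, then for fixed data $U_n(\gamma)$ is normal with variance $\Upsilon_n$. Averaging $\exp\{\ii\sqrt{2s}\,U_n(\gamma)\}$ over $\gamma$ therefore gives $e^{-s\Upsilon_n}$.

\section{Multiple Contrast Tests}\label{sec:multiple}

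The following procedure tests $H_{0a}:\bC_a\bL=\bzero$, $a\in[b]$, at a level $\alpha\in(0,1)$. With Rademacher multipliers it is Algorithm 2 of DFR.

\medskip
\noindent\rule{\linewidth}{0.4pt}\\
\textbf{Algorithm: the multiple kernel log-rank test}\\
\rule{\linewidth}{0.4pt}
\begin{enumerate}
\item From $M$ independent sets of multipliers compute the draws $(\widetilde\Upsilon^\ell_{n,a})_{a\in[b]}$, $\ell\in[M]$.
\item Let $\widehat P_a$ be the empirical distribution function of the $a$-th coordinates of the draws. For $\beta\in[0,1]$ put $q_a(\beta)=\inf\{x\ge0:\widehat P_a(x)\ge1-\beta\}$.
\item Let $\widehat R(\beta)$ be the fraction of draws with $\widetilde\Upsilon^\ell_{n,a}>q_a(\beta)$ for some $a\in[b]$. Put $\widehat\beta=\sup\{\beta\in[0,1]:\widehat R(\beta)\le\alpha\}$.
\item Reject $H_{0a}$ if $\Upsilon_{n,a}\ge q_a(\widehat\beta)$. Reject the global null if some $H_{0a}$ is rejected.
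\end{enumerate}
\noindent\rule{\linewidth}{0.4pt}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond}. Let $A_0$ and $A_1$ be the sets of centred and of detectable contrasts, and let $\alpha_{n,M}$ be the probability that some $H_{0a}$ with $a\in A_0$ is rejected.
\begin{enumerate}
\item We have
\[
\limsup_{n\to\infty}\limsup_{M\to\infty}\alpha_{n,M}\le\alpha .
\]
Moreover, $\limsup_n\alpha_{n,M_n}\le\alpha$ for every sequence $M_n\to\infty$, and $\alpha_{n,M_n}\to\alpha$ if $A_0=[b]$.
\item We have
\[
\lim_{n\to\infty}\ \inf_{M\ge1}\ \Prob(H_{0a}\text{ is rejected for every }a\in A_1)=1 .
\]
\item For a void contrast, $\Upsilon_{n,a}=q_a(\widehat\beta)=0$ almost surely.
\end{enumerate}
The same holds if $\ge$ is replaced by $>$ in step 4.
\end{theorem}

By Proposition~\ref{prop:types}, a true hypothesis is centred or void. With the strict inequality a void hypothesis is never rejected, so the family-wise error rate is then controlled with no further assumption.

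\subsection{Relation to the Original Statement}\label{sec:compare}

Theorem 5 of DFR assumes that every false hypothesis is visible. It asserts the displayed bound of part 1 for the true hypotheses, and that all false hypotheses are rejected with probability tending to one for fixed $M$. Read literally, it has two exceptions. In both examples below, $k=2$, $b=1$ and $\bC=(1,-1)$.

\begin{example}[a true hypothesis that is void]
In both groups let $\Lambda_j(t)=(t-1)_+$ and let censoring be uniform on $(0,1)$. No event is ever observed. Step 4 reads $0\ge0$ and rejects a true hypothesis with probability one.
\end{example}

\begin{example}[a visible alternative that is centred]
Let $\Lambda_1(t)=t+(t-1)_+$ and $\Lambda_2(t)=t$. Let censoring be uniform on $(0,1)$ in group 1 and exponential in group 2. Since $\bV=(1,1)\tr$ and $\eta_2>0$, we have $\tau=\infty$, so the alternative is visible. But the data have the same law as under the null model $\Lambda_1(t)=\Lambda_2(t)=t$. No test of asymptotic level $\alpha$ is consistent here. The argument of DFR cancels the matrix $\Diag(\bet(t))$, which in this example is singular for $t\ge1$.
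\end{example}

Theorem~\ref{thm:main} shows that these are the only obstructions: \emph{the conclusion of Theorem 5 of DFR holds, with its power claim for every fixed $M$, if and only if no true hypothesis is void and no false hypothesis is centred.} Indeed, a void hypothesis is always rejected, by part 3. A centred one is rejected with probability at most $(1+\alpha)/2$ once $n$ and $M$ are both large, by part 1. In all remaining cases the true hypotheses are covered by part 1 and the false ones by parts 2 and 3.

\section{Conclusion}

We have proved the theorem of DFR in every case in which it is true. The same argument allows any standardised multipliers, lets $n$ and $M$ grow together, and shows that the level is asymptotically exact when all contrasts are centred. The passage from Proposition~\ref{prop:scalar} to the limit law in Theorem~\ref{thm:limit} makes no use of censoring. It should therefore also shorten the analysis of other kernel tests whose scalar limit theorem holds for square-integrable weights.

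\appendix
\section{Deferred Proofs}\label{app}

\subsection{Preliminary Results}

Besides the strong law of large numbers and the Glivenko--Cantelli theorem, we use three textbook facts.

\begin{description}
\item[Compensation] \citep[Chapters II and III]{ABGK}. Consider the filtration generated by the group labels and by the events and censorings observed up to time $t$. If $\varphi$ is predictable and $\E\int|\varphi|\,dN_j<\infty$, then $\E\int\varphi\,dN_j=\E\int\varphi\,Y_j\,d\Lambda_j$.
\item[Continuity theorem] \citep[Theorem 5.22]{Kallenberg}. If the Laplace transforms of probability measures on $[0,\infty)^d$ converge pointwise to a function that is continuous at $0$, then the measures converge weakly to a probability measure with that Laplace transform.
\item[P\'olya's theorem.] If distribution functions on $\R^d$ converge at all rational points to a continuous distribution function, then they converge uniformly.
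\end{description}

Let $\nu$ be the law of $T$. Since $\eta_j\,d\Lambda_j=\Prob(T\in dt,\Delta=1,X=j)\le\nu(dt)$, there are finite Borel functions $\lambda_j$ with $d\Lambda_j=\lambda_j\,d\nu$ on $\{\eta_j>0\}$. With $\bl=(\lambda_j)_{j\in[k]}$,
\begin{equation}\label{eq:drift}
\bmu=\bzero\quad\Longleftrightarrow\quad\bQ\Diag(\bet)\bl=\bzero\quad\nu\text{-almost everywhere}.
\end{equation}
Almost surely the $T_i$ are distinct and $\eta_{X_i}(T_i)>0$ for all $i$. We work on this event, on which
\begin{equation}\label{eq:support}
\eta_j(t)=0\quad\Longrightarrow\quad Y_j(t)=0 .
\end{equation}
In particular $\hQ(t)=\bQ(t)=\bzero$ for $t\ge\tau$.

\begin{lemma}\label{lem:Q}\leavevmode
\begin{enumerate}
\item If $\bQ(t)\Diag(\bet(t))\mathbf u=\bzero$, then $\hQ(t)\Diag(\bY(t))\mathbf u=\bzero$.
\item If $g\ge0$ and $\E g(T)<\infty$, then $n^{-1}\sum_{i}g(T_i)|\hr_i-\br_i|\to0$ almost surely.
\end{enumerate}
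\end{lemma}

\begin{proof}
For part 1 we may assume $t<\tau$. Then $\Diag(\bet(t))\mathbf u=\Diag(\bet(t))\mathbf v$ for some $\mathbf v\in\ker\bC$. By \eqref{eq:support}, $\Diag(\bY(t))\mathbf u=\Diag(\bY(t))\mathbf v$, and $\hQ(t)$ annihilates this vector.

For part 2 fix $t<\tau$. The map $\bQ[\cdot]$ is continuous on the open set where the rank is full, and this set contains the compact set $\bet([0,t])$. By Glivenko--Cantelli, $\hQ\to\bQ$ uniformly on $[0,t]$ almost surely. Terms with $T_i\ge\tau$ vanish. By the strong law, the upper limit of the average is thus at most $2\E(g(T)1_{\{t<T<\tau\}})$. Let $t\uparrow\tau$ along a sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:types}}]
Part 1 holds because $\bQ\Diag(\bet)\bV=\bzero$ and $\bQ$ vanishes outside $[0,\tau)$. In part 2, $\Diag(\bet)$ is invertible on $[0,t]$. If $\bmu=\bzero$, then \eqref{eq:drift} gives $\bl\in\ker\bC$ $\nu$-almost everywhere on $[0,t]$. So $\bC\bL(t)=\int_0^t\bC\bl\,d\nu=\bzero$, a contradiction. For part 3 apply Lemma~\ref{lem:Q}.1 with $t=T_i$ and $\mathbf u=\Delta_i\mathbf e_{X_i}$, and note that $Y_{X_i}(T_i)\ge1$.
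\end{proof}

\subsection{Proofs of Section~\ref{sec:logrank}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:scalar}}]
Put
\[
w=\sum_a|\omega_a|,\qquad
\xi_i=\sum_a\omega_a(T_i)\tr\br_{a,i},\qquad
\widehat\xi_i=\sum_a\omega_a(T_i)\tr\hr_{a,i},\qquad
x_i=\widehat\xi_i/\sqrt n,
\]
so that $S_n=\sum_ix_i$ and $\widetilde S_n=\sum_iW_ix_i$. Both $|\xi_i|$ and $|\widehat\xi_i|$ are at most $w(T_i)$, and $|\widehat\xi_i-\xi_i|\le w(T_i)\sum_a|\hr_{a,i}-\br_{a,i}|$. Lemma~\ref{lem:Q}.2 with $g=w$ and with $g=w^2$, together with the strong law, gives part 1 and $\sum_ix_i^2\to\E(\xi^2)$ almost surely.

Since $\E w(T)^2<\infty$, we have $w(T_n)^2/n\to0$ and hence $\max_i|x_i|\to0$ almost surely. The characteristic function of $W_1$ satisfies $\psi(x)=\exp\{-x^2/2+o(x^2)\}$ as $x\to0$. Therefore
\[
\E_D\,e^{\ii\widetilde S_n}=\prod_{i}\psi(x_i)\to\rho:=e^{-\E(\xi^2)/2}\quad\text{almost surely},
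\]
which is part 2.

For part 3, apply part 2 to multipliers such that $1-W_i$ is standard exponential. Then $\psi(x)=e^{\ii x}/(1+\ii x)$, so
\[
e^{\ii S_n}=\Pi_n\rho_n,\qquad\text{where}\quad\Pi_n=\prod_i(1+\ii x_i),\quad\rho_n=\prod_i\psi(x_i).
\]
Here $|\rho_n|\le1$ and $\rho_n\to\rho$ almost surely. By independence of the $T_i$,
\[
\E|\Pi_n|^2\le\E\prod_i\bigl(1+w(T_i)^2/n\bigr)\le e^{\E w(T)^2}.
\]
It suffices to show that $\E\Pi_n=1$, for then
\[
|\E e^{\ii S_n}-\rho|=|\E(\Pi_n(\rho_n-\rho))|\le\|\Pi_n\|_{L^2}\,\|\rho_n-\rho\|_{L^2}\to0 .
\]
The processes $G(t)=\prod_{i:\,T_i<t}(1+\ii x_i)$ and $\hQ_a(t)$ are predictable. Telescoping the product in the order of the $T_i$ gives
\[
\Pi_n-1=\ii\sum_iG(T_i)x_i=\frac{\ii}{\sqrt n}\int G\,\Bigl(\sum_a\omega_a\tr\hQ_a\Bigr)d\bN .
\]
The sum of the absolute values of the terms is at most $|\Pi_n|\sum_i|x_i|$, which is integrable by Cauchy--Schwarz. By compensation and \eqref{eq:support},
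\[
\E\Pi_n-1=\frac{\ii}{\sqrt n}\,\E\int G\sum_a\omega_a\tr\hQ_a\Diag(\bY)\bl\,d\nu .
\]
The integrand vanishes $\nu$-almost everywhere by \eqref{eq:drift} and Lemma~\ref{lem:Q}.1.
\end{proof}

\subsection{Proofs of Section~\ref{sec:kernel}}

We first construct the Gaussian weight. The functions in $\mathcal H$ are continuous, so the $K(x,\cdot)$ with $x$ in a countable dense set span a dense subspace. Hence $\mathcal H$ has a countable orthonormal basis $(\phi_m)$, and $\sum_m\phi_m(x)\phi_m(y)=K(x,y)$. Take i.i.d.\ standard normal variables $\zeta_m$ on a separate probability space, with expectation $\E_\gamma$, and set
\[
\gamma(x)=\sum_m\zeta_m\phi_m(x),
\]
with value $0$ where the series diverges. For each $x$ the series converges almost surely and in $L^2$. So $\gamma$ is a jointly measurable mean-zero Gaussian process with covariance $K$. The symbols $\E$ and $\E_D$ never integrate over $\gamma$. Since $\E_\gamma\E|\gamma(T)|^2\le k\kappa$, almost every path of $\gamma$ is a weight.

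\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
Let $\gamma_a$, $a\in A$, be independent copies of $\gamma$. Fix $\mathbf s\in[0,\infty)^A$, and form $S_n$ and $\widetilde S_n$ with the weights $\omega_a=\sqrt{2s_a}\,\gamma_a$. For fixed data and multipliers, these are mean-zero normal variables. By \eqref{eq:closed} their variances are $2\sum_as_a\Upsilon_{n,a}$ and $2\sum_as_a\widetilde\Upsilon_{n,a}$. Fubini's theorem gives
\[
\E\,e^{-\sum_as_a\Upsilon_{n,a}}=\E_\gamma\,\E\,e^{\ii S_n},\qquad
\E_D\,e^{-\sum_as_a\widetilde\Upsilon_{n,a}}=\E_\gamma\,\E_D\,e^{\ii\widetilde S_n}.
\]
By Proposition~\ref{prop:scalar} and dominated convergence, both expressions tend to
\[
L(\mathbf s)=\E_\gamma\exp\Bigl\{-\E\Bigl[\Bigl(\sum_a\sqrt{s_a}\,\gamma_a(T)\tr\br_a\Bigr)^2\Bigr]\Bigr\}.
\]
For the second expression this holds almost surely, because Fubini's theorem lets us exchange ``for almost every $(\gamma_a)$'' and ``for almost every data sequence''. The function $L$ is continuous by dominated convergence. Almost surely the convergence holds for all rational $\mathbf s$, and hence for all $\mathbf s$ by monotonicity. The continuity theorem gives a common limit $\bU$ with Laplace transform $L$.

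We show that $\Upsilon_a$ has no atoms. Put $\sigma^2(\omega)=\E[(\omega(T)\tr\br_a)^2]$. On the $a$-th axis $L$ equals $\E_\gamma e^{-s_a\sigma^2(\gamma)}$, so $\Upsilon_a$ has the law of $\sigma^2(\gamma)$. Suppose that $\sigma^2(\phi_m)=0$ for every $m$. Then almost surely $f(T)\tr\br_a=0$ for all $f\in\mathcal H$. By Condition~\ref{cond} the vectors $f(T)$ fill $\R^k$, so the contrast would be void. Hence $\sigma^2(\phi_m)>0$ for some $m$. Given the other normal variables, $\sigma^2(\gamma)$ is almost surely a quadratic polynomial in $\zeta_m$ with leading coefficient $\sigma^2(\phi_m)$. It therefore has no atoms.

For part 2, $\bmu\ne\bzero$ and Condition~\ref{cond} give an $f\in\mathcal H$ of norm one with $\int f\tr d\bmu\ne0$. By Proposition~\ref{prop:scalar}.1, almost surely
\[
\Upsilon_n/n\ge U_n(f)^2/n\to\Bigl(\int f\tr d\bmu\Bigr)^2>0.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:multiple}}

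By the definition of the quantiles, for all $\beta\in[0,1]$,
\begin{equation}\label{eq:quantile}
\widehat P_a(q_a(\beta)-)\le1-\beta\le\widehat P_a(q_a(\beta)).
\end{equation}
Part 1 of Theorem~\ref{thm:main} is trivial if $A_0$ is empty. Otherwise take $\bU_n$ and $\bU$ from Theorem~\ref{thm:limit} with $A=A_0$. Let $P$ be the distribution function of $\bU$. Its marginals $P_a$ are continuous, and hence so is $P$. Let $\widehat P$ be the joint empirical distribution function of the draws, restricted to the coordinates in $A_0$. Define
\[
\varepsilon=\sup_{\mathbf x}|\widehat P(\mathbf x)-P(\mathbf x)|,\qquad
\pi(\mathbf x)=\min_{a\in A_0}\bigl(1-P_a(x_a)\bigr),\qquad
R(\beta)=\Prob(\pi(\bU)\le\beta).
\]
Each $1-P_a(\Upsilon_a)$ is uniform on $(0,1)$, so a union bound shows that $R$ is $b$-Lipschitz on $\R$. The next lemma holds for every realisation of the data and the draws, and for both versions of step 4.

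\begin{lemma}\label{lem:calib}
If some $H_{0a}$ with $a\in A_0$ is rejected, then $R(\pi(\bU_n))\le\alpha+(2b+1)\varepsilon$. If $A_0=[b]$ and nothing is rejected, then $R(\pi(\bU_n))\ge\alpha-(2b+1)\varepsilon$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $M=M_n\to\infty$. Given the data, $\widehat P(\mathbf x)$ has variance at most $1/M_n$, and its mean tends to $P(\mathbf x)$ almost surely by Theorem~\ref{thm:limit}. So $\widehat P(\mathbf x)\to P(\mathbf x)$ in probability. Every subsequence has a further subsequence along which this holds almost surely at all rational $\mathbf x$, so P\'olya's theorem gives $\varepsilon\to0$ in probability. Also, $R(\pi(\bU_n))$ converges in distribution to $R(\pi(\bU))$, which is uniform on $(0,1)$ because $R$ is continuous. Lemma~\ref{lem:calib} now gives both claims about $\alpha_{n,M_n}$. For the iterated limit, choose $M_n\ge n$ with $\alpha_{n,M_n}\ge\limsup_M\alpha_{n,M}-1/n$. This proves part 1.

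For part 2 let $a\in A_1$. By \eqref{eq:quantile}, $\widehat R(\beta)\le b\beta$. Hence $\widehat\beta\ge\alpha/b$ and $q_a(\widehat\beta)\le q_a(\alpha/b)$. Again by \eqref{eq:quantile}, a fraction at least $\alpha/b$ of the draws satisfy $\widetilde\Upsilon^\ell_{n,a}\ge q_a(\alpha/b)$. Therefore
\[
\frac\alpha b\,\E\,q_a(\alpha/b)\le\E\,\widetilde\Upsilon_{n,a}=\frac1n\sum_i\E\bigl(\hr_{a,i}\tr\bK(T_i,T_i)\hr_{a,i}\bigr)\le k\kappa .
\]
With $c$ from Theorem~\ref{thm:limit}.2, Markov's inequality gives
\[
\Prob\bigl(\Upsilon_{n,a}\le q_a(\alpha/b)\bigr)\le\Prob(\Upsilon_{n,a}\le cn)+\frac{bk\kappa}{\alpha cn}\to0,
\]
uniformly in $M$. A union bound over $A_1$ proves part 2. Part 3 follows from Proposition~\ref{prop:types}.3 and \eqref{eq:closed}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:calib}}]
For $a\in A_0$ we have $\sup|\widehat P_a-P_a|\le\varepsilon$. Since $P_a$ is continuous, \eqref{eq:quantile} gives
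\begin{equation}\label{eq:close}
\bigl|1-P_a(q_a(\beta))-\beta\bigr|\le\varepsilon\qquad\text{for all }\beta\in[0,1].
\end{equation}
Regard $\mathbf q=(q_a(\beta))_{a\in A_0}$ as a fixed vector. The events $\{\Upsilon_a>q_a(\beta)\}$ and $\{1-P_a(\Upsilon_a)\le\beta\}$ each say that $\Upsilon_a$ lies in an upper half-line, so one contains the other. By \eqref{eq:close} their probabilities differ by at most $\varepsilon$. Taking unions over $a\in A_0$ yields $|1-P(\mathbf q)-R(\beta)|\le b\varepsilon$, and so
\begin{equation}\label{eq:R}
|1-\widehat P(\mathbf q)-R(\beta)|\le(b+1)\varepsilon .
\end{equation}

Now $1-\widehat P(\mathbf q)\le\widehat R(\beta)$. Thus $R(\beta)\le\alpha+(b+1)\varepsilon$ whenever $\widehat R(\beta)\le\alpha$, and by continuity of $R$ also for $\beta=\widehat\beta$. A rejection in $A_0$ implies $\pi(\bU_n)\le\widehat\beta+\varepsilon$, by \eqref{eq:close}. As $R$ is non-decreasing and $b$-Lipschitz, the first claim follows.

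If $A_0=[b]$, then $1-\widehat P(\mathbf q)=\widehat R(\beta)>\alpha$ for $\beta\in(\widehat\beta,1]$. So \eqref{eq:R} gives $R(\widehat\beta)\ge\alpha-(b+1)\varepsilon$. This also holds when $\widehat\beta=1$, since $R(1)=1$. If nothing is rejected, then $\pi(\bU_n)\ge\widehat\beta-\varepsilon$ by \eqref{eq:close}, and the second claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andersen et~al.(1993)]{ABGK}
P.~K. Andersen, {\O}.~Borgan, R.~D. Gill and N.~Keiding.
\emph{Statistical Models Based on Counting Processes}. Springer, 1993.

\bibitem[Beran(1988)]{Beran}
R.~Beran. Balanced simultaneous confidence sets.
\emph{Journal of the American Statistical Association}, 83:679--686, 1988.

\bibitem[Dehling and Mikosch(1994)]{DM}
H.~Dehling and T.~Mikosch. Random quadratic forms and the bootstrap for $U$-statistics.
\emph{Journal of Multivariate Analysis}, 51:392--413, 1994.

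\bibitem[Delgadino et~al.(2026)]{DGR}
M.~G. Delgadino, R.~Gvalani and M.~Rosenzweig.
Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert--Schmidt regime. arXiv:2609.02743, 2026.

\bibitem[de~Roos and Jacobs(2026)]{RJ}
D.~de~Roos and T.~Jacobs. Test martingales for right-censored data. arXiv:2612.12826, 2026.

\bibitem[Dietrich et~al.(2023)]{Dietrich}
M.~T. Dietrich, D.~Dobler and M.~C.~M. de~Gunst.
Wild bootstrap for counting process-based statistics. arXiv:2310.17308, 2023.

\bibitem[Ditzhaus et~al.(2022)]{DFR}
M.~Ditzhaus, T.~Fern\'andez and N.~Rivera.
A multiple kernel testing procedure for non-proportional hazards in factorial designs. arXiv:2206.07239, 2022.

\bibitem[Ditzhaus et~al.(2023)]{casanova}
M.~Ditzhaus, J.~Genuneit, A.~Janssen and M.~Pauly.
CASANOVA: permutation inference in factorial survival designs. \emph{Biometrics}, 79(1), 2023.

\bibitem[Fern\'andez and Rivera(2021)]{FR21}
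T.~Fern\'andez and N.~Rivera.
A reproducing kernel Hilbert space log-rank test for the two-sample problem.
\emph{Scandinavian Journal of Statistics}, 48, 2021. arXiv:1904.05187.

\bibitem[Fern\'andez and Rivera(2022)]{FR22}
T.~Fern\'andez and N.~Rivera.
A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.

\bibitem[Kallenberg(2002)]{Kallenberg}
O.~Kallenberg. \emph{Foundations of Modern Probability}, second edition. Springer, 2002.

\bibitem[Kanagawa et~al.(2018)]{Kanagawa}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic and B.~K. Sriperumbudur.
Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

\bibitem[McLeish(1974)]{McLeish}
D.~L. McLeish. Dependent central limit theorems and invariance principles.
\emph{Annals of Probability}, 2:620--628, 1974.

\bibitem[Munko et~al.(2024)]{Munko}
M.~Munko, M.~Ditzhaus, D.~Dobler and J.~Genuneit.
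RMST-based multiple contrast tests in general factorial designs. \emph{Statistics in Medicine}, 43, 2024.

\bibitem[Pauly(2011)]{Pauly}
M.~Pauly. Weighted resampling of martingale difference arrays with applications.
\emph{Electronic Journal of Statistics}, 5:41--52, 2011.

\bibitem[Sattler et~al.(2024)]{Sattler}
P.~Sattler, M.~Pauly and M.~Munko.
Quadratic form based multiple contrast tests for comparison of group means. arXiv:2411.10121, 2024.

\bibitem[Sz\'ekely and Rizzo(2009)]{SR}
G.~J. Sz\'ekely and M.~L. Rizzo. Brownian distance covariance.
\emph{Annals of Applied Statistics}, 3:1236--1265, 2009.

\bibitem[Westfall and Young(1993)]{WY}
P.~H. Westfall and S.~S. Young. \emph{Resampling-Based Multiple Testing}. Wiley, 1993.

\end{thebibliography}

\end{document}
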